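# Moreau–Rockafellar Type Theorems for Directionally Lipschitzian Integrands without Integrable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(x)=\int_T f_t(x)\,d\mu(t)$ on a real Banach space $X$, where $\mu$ is finite and either $X$ is separable or $T$ is countable. Suppose that almost every $f_t$ is lower semicontinuous and directionally Lipschitzian at $z$, and that the integrand is lower semicontinuous in the mean at $z$. Suppose also that $F$ stays directionally Lipschitzian at $z$, in one fixed direction, whenever $\mu$ is reweighted by a density bounded above and away from zero. We prove that

$$(*)\qquad \partial^{\uparrow}F(z)\subseteq\int_T\partial^{\uparrow}f_t(z)\,d\mu(t)+S,$$

where the explicit set $S$ records concentration on sets of small measure. The difference quotients need no integrable majorant, and no closure is taken.

Let $V$ be the cone of directions $v$ for which $f_t^{\uparrow}(z;v)$ has an integrable majorant. When $V$ has interior points and $\partial^{\uparrow}F(z)\ne\emptyset$, we give a uniform integrability condition that is necessary and sufficient for $(*)$ to hold, for all reweightings, with the polar cone of $V$ in place of $S$.

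2020 MSC: 49J52, 28B20, 90C15.

Key words: generalized gradient, integral functional, directionally Lipschitzian function, uniform integrability, regularity.

## 1. Introduction

Throughout, $X\neq\{0\}$ is a real Banach space and $(T,\Sigma,\mu)$ is a measure space with $0<\mu(T)<\infty$. Functions $f_t:X\to(-\infty,\infty]$ that depend measurably on $t$ give rise to the functional

$$F(x)=\int_T f_t(x)\,d\mu(t).\tag{1.1}$$

To express optimality conditions for a stochastic or variational problem through its data, one needs the inclusion

$$\partial^{\uparrow}F(z)\subseteq\int_T\partial^{\uparrow}f_t(z)\,d\mu(t),\tag{1.2}$$

where $\partial^{\uparrow}$ is the Clarke–Rockafellar generalized gradient.

Ioffe and Levin [10] treated convex integrands, for which the normal cone to the domain of $F$ must in general be added on the right. Rockafellar [13] treated finite nonconvex sums, and Clarke [3] treated integrands with an integrable Lipschitz constant.

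In 1996 Chen and Lai [2, Theorem 3.1] obtained (1.2) for non-Lipschitz integrands that are continuous at $z$. Besides a normal cone condition, they assume a *pseudo Lipschitz* inequality: for some $r>0$ and $k\in L^1$, and for almost all $t$,

$$f_t(x+\lambda w)\le f_t(x)+\lambda k(t)\qquad(\|x-z\|<r,\ \ 0<\lambda<r,\ \ \|w-v\|<r).\tag{1.3}$$

They require it for every $v$ interior to all the domains of the $f_t^{\uparrow}(z;\cdot)$.

The Lipschitz theory was developed further in [12] and [7]. The strongest non-Lipschitz result for (1.1) known to us is that of Correa, Hantoute and Pérez-Aros [5, Section 4]. It concerns normal integrands on separable Asplund spaces, and bounds $\partial^{\uparrow}F(z)$ by a weak\* closed convex hull that involves an extra cone. Its hypothesis implies (1.3) for some $v$ (Remark 3.3). Functionals on Lebesgue spaces are studied in [8] and [6] by means of decomposability, which is not available for (1.1).

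The nonconvex theorems in [2], [3] and [5] thus rest on an integrable bound, valid on a neighbourhood that does not depend on $t$. In the convex case qualitative continuity assumptions suffice [4, Theorem 2]. Our aim is a nonconvex theory whose hypotheses are also qualitative.

Call $\theta\in L^\infty$ a *weight* if $\operatorname{ess\,inf}\theta>0$, and put $F_\theta(x)=\int_T\theta(t)f_t(x)\,d\mu(t)$. As in [2], we take $X$ separable or $T$ countable. We assume that the integrand is lower semicontinuous at $z$, both pointwise and in the mean. We also assume that almost every $f_t$ is directionally Lipschitzian at $z$, but the direction, neighbourhood and constant may depend arbitrarily on $t$. Under these assumptions we prove the following.

1. If the $F_\theta$ are directionally Lipschitzian at $z$ in one common direction, then $(*)$ holds (Theorem 3.1). The existence of an integrable selection of $\partial^{\uparrow}f_t(z)$, when $\partial^{\uparrow}F(z)\neq\emptyset$, is part of the conclusion.
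2. If $\operatorname{Int}V\ne\emptyset$ and $\partial^{\uparrow}F(z)\ne\emptyset$, we find the exact condition that should replace (1.3) in the theorem of Chen and Lai (Theorem 4.1). Necessity refers to the validity of the rule for all weights, not for the single measure $\mu$.
3. Under that condition, and for regular $f_t$, a test in one direction decides whether regularity and equality hold for all weights (Theorem 4.2).

The main step is to construct almost additive averages of difference quotients, which a Baire category argument keeps bounded in $L^1$. The subsequent passage to the limit in $(L^\infty)^*$, with the Yosida–Hewitt decomposition, is borrowed from the convex theory; see the proof of [4, Theorem 2]. The use of one-sided uniform integrability as a sharp criterion goes back to Ioffe's semicontinuity theorem [9].

Section 2 collects the tools. Section 3 proves $(*)$, and Section 4 contains the two characterizations.

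## 2. Directional Derivatives and Auxiliary Results

We write $B(x,r)$ for an open ball, $a_\pm=\max\{\pm a,0\}$, $L^p=L^p(\mu)$ and $\int p=\int_Tp\,d\mu$. For $D\subseteq X$, let $D^\circ=\{\xi\in X^*:\xi\le0\text{ on }D\}$.

Let $\varphi$ take values in $(-\infty,\infty]$ near $z$, and be finite and lower semicontinuous (l.s.c.) at $z$. The notation $x\to_\varphi z$ means that $x\to z$ and $\varphi(x)\to\varphi(z)$. With $\Delta\varphi(x,\lambda,w)=[\varphi(x+\lambda w)-\varphi(x)]/\lambda$, put

$$\varphi^{\uparrow}(z;v)=\sup_{r>0}\ \limsup_{x\to_\varphi z,\ \lambda\downarrow0}\ \inf_{w\in B(v,r)}\Delta\varphi(x,\lambda,w),$$

$$\varphi^{+}(z;v)=\limsup_{x\to_\varphi z,\ \lambda\downarrow0,\ w\to v}\Delta\varphi(x,\lambda,w),\qquad d\varphi(z;v)=\liminf_{\lambda\downarrow0,\ w\to v}\Delta\varphi(z,\lambda,w).$$

These definitions give $d\varphi\le\varphi^{\uparrow}\le\varphi^+$, and show that $\varphi^+(z;\cdot)$ is upper semicontinuous. The ***generalized gradient*** is

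$$\partial^{\uparrow}\varphi(z)=\{\zeta\in X^*:\zeta\le\varphi^{\uparrow}(z;\cdot)\}.$$

We call $\varphi$ ***directionally Lipschitzian*** at $z$ in the direction $v$ if $\varphi^+(z;v)<\infty$, and directionally Lipschitzian at $z$ if such a $v$ exists. We call it ***regular*** at $z$ if $d\varphi(z;\cdot)=\varphi^{\uparrow}(z;\cdot)$.

We use the following results of Rockafellar [14, Theorems 2–4].

**(R1)** The function $\varphi^{\uparrow}(z;\cdot)$ is l.s.c. and sublinear. The set $\partial^{\uparrow}\varphi(z)$ is empty exactly when $\varphi^{\uparrow}(z;0)=-\infty$. Otherwise $\varphi^{\uparrow}(z;\cdot)$ is its support function.

**(R2)** If $\varphi$ is directionally Lipschitzian at $z$, then $\{v:\varphi^+(z;v)<\infty\}$ is the interior of $\operatorname{Dom}\varphi^{\uparrow}(z;\cdot)=\{v:\varphi^{\uparrow}(z;v)<\infty\}$. On this interior, $\varphi^+(z;\cdot)=\varphi^{\uparrow}(z;\cdot)$.

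**Proposition 2.1.** *Let $\varphi$ be directionally Lipschitzian at $z$, and let $G$ be a dense $\mathbb Q$-linear subspace of $X$. Every $\mathbb Q$-linear map $\ell:G\to\mathbb R$ with $\ell\le\varphi^+(z;\cdot)$ on $G$ extends to an element of $\partial^{\uparrow}\varphi(z)$.*

*Proof.* By upper semicontinuity, $\ell$ is bounded above on the intersection of $G$ with some ball. So it extends to some $\zeta\in X^*$, and upper semicontinuity gives $\zeta\le\varphi^+(z;\cdot)$ on $X$.

Let $\varphi^{\uparrow}(z;v)<\infty$ and $\varphi^+(z;u)<\infty$. For $s>0$ the vector $v+su$ is interior to $\operatorname{Dom}\varphi^{\uparrow}(z;\cdot)$. Hence (R2) and (R1) give
$$\langle\zeta,v+su\rangle\le\varphi^{\uparrow}(z;v)+s\varphi^{\uparrow}(z;u).$$
Now let $s\downarrow0$. Q.E.D.

A sequence $(p_n)$ is ***uniformly integrable*** if it is bounded in $L^1$ and $\sup_n\int_A|p_n|\to0$ as $\mu(A)\to0$. We always allow finitely many terms to be discarded. Three classical facts are needed; see [15] for the first and [1, Section 5.2] for the others.

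**(M1)** (Yosida–Hewitt) The space $(L^\infty)^*$ is the topological direct sum of $L^1$ and the space of singular functionals. A singular functional $m$ is *carried* by sets $A$ of arbitrarily small measure, meaning that $\langle m,\theta\rangle=\langle m,\theta1_A\rangle$ for all $\theta\in L^\infty$.

**(M2)** (Subsequence splitting) Every bounded sequence in $L^1$ has a subsequence $(p_n)$ for which there are pairwise disjoint measurable sets $A_n$ with $(p_n1_{T\setminus A_n})$ uniformly integrable.

**(M3)** A uniformly integrable sequence that tends to $0$ almost everywhere tends to $0$ in $L^1$. A weakly Cauchy sequence in $L^1$ is uniformly integrable.

## 3. Integral Functionals without an Integrable Bound

Denote the function $t\mapsto f_t(x)$ by $\Phi(x)$.

**Assumption 3.1.**

(i) $\Phi(x)$ is measurable for each $x\in X$, and $\Phi(z)\in L^1$.

(ii) (Lower semicontinuity in the mean) $\int(\Phi(z)-\Phi(x))_+\to0$ as $x\to z$.

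(iii) Almost every $f_t$ is l.s.c. at $z$ and directionally Lipschitzian at $z$.

(iv) Either (a) $T$ is countable, or (b) $X$ is separable.

We assume neither joint measurability nor measurability of $t\mapsto f_t^{\uparrow}(z;v)$. In case (a) we identify the atoms of $\Sigma$ with points and delete the null ones, so that every point has positive measure.

**Remark 3.1.** Given (i) and lower semicontinuity of the $f_t$ at $z$, condition (ii) follows by dominated convergence if the functions $\Phi(x)$, for $x$ near $z$, have a common integrable minorant. Such a minorant exists if $F>-\infty$ near $z$ and (1.3) holds for some $v$. Indeed, for a fixed small $\lambda$ and $\|x-z\|<\lambda r$, we then have $\Phi(x)\ge\Phi(z+\lambda v)-\lambda k$.

By (ii), every $F_\theta$ is well defined near $z$ with values in $(-\infty,\infty]$, and

$$\int\theta\,|\Phi(x)-\Phi(z)|=F_\theta(x)-F_\theta(z)+2\int\theta\,(\Phi(z)-\Phi(x))_+ .$$

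So $F_\theta$ is l.s.c. at $z$, and as $x\to z$,

$$\limsup F_\theta(x)\le F_\theta(z)\iff x\to_{F_\theta}z\iff\|\Phi(x)-\Phi(z)\|_1\to0.\tag{3.1}$$

This observation is essentially Giner's; see [6, Lemma 2.2]. Put

$$U_\delta=\{x\in B(z,\delta):\|\Phi(x)-\Phi(z)\|_1<\delta\},\qquad q(x,\lambda,w)=\frac{\Phi(x+\lambda w)-\Phi(x)}{\lambda}.$$

If $x\in U_\delta$ and $x+\lambda w$ is near $z$, then $q=q(x,\lambda,w)$ has integrable negative part, and $\int\theta q=\Delta F_\theta(x,\lambda,w)$.

**Assumption 3.2.** There is $v_0\in X$ such that $F_\theta^+(z;v_0)<\infty$ for every weight $\theta$.

**Definition 3.1.** Let $\Theta_\eta$ be the set of weights with $\theta\le1$ and $\int\theta\le\eta$. The ***concentration function*** and the ***singular set*** at $z$ are

$$\kappa(v)=\inf_{\eta>0}\ \sup_{\theta\in\Theta_\eta}F_\theta^{\uparrow}(z;v),\qquad S=\{\xi\in X^*:\langle\xi,v\rangle\le\kappa(v)\text{ for all }v\in X\}.$$

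**Theorem 3.1.** *Under Assumptions 3.1 and 3.2,*

$$\partial^{\uparrow}F_\theta(z)\subseteq\int_T\theta(t)\,\partial^{\uparrow}f_t(z)\,d\mu(t)+S\tag{3.2}$$

*for every weight $\theta\le1$. In particular $(*)$ holds.*

*If $\partial^{\uparrow}F(z)\neq\emptyset$, then $\partial^{\uparrow}F_\theta(z)\ne\emptyset$ for every weight. If, in addition, $f_t^{\uparrow}(z;v)$ has an integrable majorant for each $v\in X$, then $S$ is the smallest weak\* closed convex set for which (3.2) holds for all weights $\theta\le 1$.*

**Remark 3.2.** The set-valued integral has the same meaning as in [2]. It consists of the elements of $X^*$ of the form $v\mapsto\int\theta(t)\langle\zeta_t,v\rangle\,d\mu(t)$, where $\zeta_t\in\partial^{\uparrow}f_t(z)$ almost everywhere and $t\mapsto\langle\zeta_t,v\rangle$ is integrable for every $v$.

For convex $f_t$ we have $F_\theta^{\uparrow}(z;v)\le F_\theta(z+v)-F_\theta(z)$. Then $S$ lies in the normal cone at $z$ to the domain of $F$, and $(*)$ takes the form of the Ioffe–Levin inclusion.

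***Proof of Theorem* 3.1.** Fix $\zeta\in\partial^{\uparrow}F(z)$, and let $C=\{v:F^+(z;v)<\infty\}$. By (R1) and (R2), $C$ is an open convex cone. It contains $v_0$, and its closure contains $\operatorname{Dom}F^{\uparrow}(z;\cdot)$.

**Step 1: A uniform estimate.** We show that there are $\varepsilon,r_0,L_0>0$ such that

$$\varepsilon\|q\|_1\le L_0-\int q\qquad\text{for }q=q(x,\lambda,w),\ \ x\in U_{r_0},\ \ 0<\lambda<r_0,\ \ w\in B(v_0,r_0).\tag{3.3}$$

Let $\mathcal Q_n$ be the set of these quotients for $r_0=1/n$. Since $F^+(z;v_0)<\infty$, we have $\mathcal Q_n\subseteq L^1$ for large $n$. For such $n$, the sets

$$H_n=\Big\{\theta\in L^\infty:\int\theta q\le n\text{ for all }q\in\mathcal Q_n\Big\}$$

are closed, convex and increasing. By Assumption 3.2 and (3.1), they cover the ball $\{\theta:\|\theta-1\|_\infty<1\}$.

By Baire's theorem, some $H_n$ has an interior point $\theta_0$ in this ball. After increasing $n$ we also have $2-\theta_0\in H_n$, so $1$ is interior to $H_n$. Taking $\theta=1+\varepsilon\operatorname{sgn}q$ gives (3.3). This step does not involve $\zeta$.

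**Step 2: Almost additive averages.** Let $E\subset X$ be finite and $0<\delta<1$. Call $Q:E\to L^1$ an *$(E,\delta)$-mean* if there are a ball $B(y,\rho)$, a number $h\in(0,\delta)$, finitely many points $x_i$ and convex coefficients $c_i$ with the following properties.

- **(P1)** $Q(u)=\sum_ic_i\,q(x_i,h,u)$ for $u\in E$, and all the points $x_i$ and $x_i+hu$ lie in $B(y,\rho)$.
- **(P2)** $\rho<\delta^2$ and $B(y,\rho/\delta^2)\subseteq U_\delta$.
- **(P3)** $\|Q(u+u')-Q(u)-Q(u')\|_1\le\delta$ whenever $u,u',u+u'\in E$.

If $E\subseteq E'$ and $\delta'\le\delta$, an $(E',\delta')$-mean restricts to an $(E,\delta)$-mean.

*Claim: for each $v\in E\cap C$ there is an $(E,\delta)$-mean with $\int Q(v)\ge\langle\zeta,v\rangle-\delta$.*

We have $F^+(z;v)<\infty$ and $F^{\uparrow}(z;v)\ge\langle\zeta,v\rangle$. Hence there are $L>0$, $r\in(0,1)$ and a sequence of pairs $(x,\lambda)$, with $x\to_Fz$ and $\lambda\downarrow0$, such that

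$$F(x+\sigma w)\le F(x)+\sigma L,\qquad F(x+\lambda w)\ge F(x)+\lambda\big(\langle\zeta,v\rangle-\delta/2\big)\tag{3.4}$$

for all $0<\sigma\le\lambda$ and $w\in B(v,r)$. By the first inequality and (3.1), we can fix one pair for which $\lambda<\delta$ and all these points $x+\sigma w$ lie in $U_\delta$.

Choose $s\in(0,1)$ so small that
$$\langle\zeta,v\rangle-\delta/2-sL\ge(1-s)\big(\langle\zeta,v\rangle-\delta\big),$$
and put $\rho=\delta^2s\lambda r$. Then (P2) holds for every $y=x+\sigma v$ with $s\lambda\le\sigma\le\lambda$.

For a large integer $N$, set

$$h=\frac{(1-s)\lambda}{N},\qquad b=1+\sum_{u\in E}\|u\|,\qquad M=\Big\lfloor\frac{\rho}{3bh}\Big\rfloor .$$

Since $M^2h\to\infty$ as $N\to\infty$, we may assume $M^2h\ge4$.

Let $\pi$ be the distribution of $h\sum_{u\in E}k_uu$, where the $k_u$ are independent and uniform on $\{0,\dots,M-1\}$. It is a finitely supported probability measure on $B(0,\rho/3)$. For $u\in E$, its translate $\pi_u$ by $hu$ satisfies $\|\pi_u-\pi\|\le2/M$ in the total variation norm.

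Put $\nu=\pi*\pi$ and $\bar F(y)=\sum_p\nu(p)F(y+p)$. By (3.4),

$$\bar F(x+\lambda v)-\bar F(x+s\lambda v)\ge\lambda\big(\langle\zeta,v\rangle-\delta/2-sL\big)\ge Nh\big(\langle\zeta,v\rangle-\delta\big).$$

So one of the points $y=x+(s\lambda+ih)v$, $0\le i<N$, satisfies $\bar F(y+hv)-\bar F(y)\ge h(\langle\zeta,v\rangle-\delta)$. For this $y$, define

$$Q(u)=\sum_p\nu(p)\,q(y+p,h,u).$$

The required lower bound holds, and so does (P1), because $h\|u\|<\rho/3$. If $u,u',u+u'\in E$, put $\beta=(\pi_u-\pi)*(\pi_{u'}-\pi)$. Then

$$Q(u+u')-Q(u)-Q(u')=\frac1h\sum_p\beta(p)\big(\Phi(y+p)-\Phi(z)\big).$$

The norm of the right side is at most $4\delta/(M^2h)\le\delta$. This proves (P3) and the claim.

**Step 3: Finitely many directions at once.** Let $v_0\in E$. We show that some convex combination $Q$ of at most $|E|+1$ $(E,\delta)$-means satisfies

$$\int Q(v)\ge\langle\zeta,v\rangle-\delta\qquad\text{for all }v\in E\cap C.\tag{3.5}$$

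Write $E\cap C=\{v_1,\dots,v_m\}$. Let $K\subseteq\mathbb R^m$ be the convex hull of the vectors $\big(\int Q(v_j)-\langle\zeta,v_j\rangle\big)_j$, where $Q$ ranges over the $(E,\delta)$-means. It is enough to treat small $\delta$. As $v_j\in C$, we may therefore assume that all coordinates are bounded above on $K$.

Suppose that $K$ misses $(-\delta,\infty)^m$. Separation gives $\alpha_j\ge0$ with $\sum\alpha_j=1$ and $\sum\alpha_ja_j\le-\delta$ for all $a\in K$. Because of the upper bound, we can increase the $\alpha_j$ slightly to positive rationals and clear denominators. This gives integers $k_j\ge1$ with

$$\sum_jk_ja_j\le-\delta/2\qquad(a\in K).$$

Put $k=\sum k_j$ and $v=\sum k_jv_j\in C$. Let $E'$ consist of $E$ and all sums $\sum k_j'v_j$ with integers $0\le k'_j\le k_j$. Take $\delta'<\delta/(2k)$.

Step 2 gives an $(E',\delta')$-mean with $\int Q(v)\ge\langle\zeta,v\rangle-\delta'$. By (P3), $\|Q(v)-\sum k_jQ(v_j)\|_1\le(k-1)\delta'$. The corresponding point of $K$ then satisfies $\sum k_ja_j\ge-k\delta'>-\delta/2$, a contradiction.

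So $K$ meets $(-\delta,\infty)^m$, and Carathéodory's theorem bounds the number of means needed.

**Step 4: A pointwise estimate.** In case (a), let $G=X$, and let $E$ range over all finite sets containing $v_0$. In case (b), let $G$ be a countable dense $\mathbb Q$-linear subspace containing $v_0$. Enumerate it starting with $v_0$, and let $E$ range over the initial segments. In both cases the sets $E$ are directed by inclusion.

Choose $0<\delta_E<|E|^{-4}$ with $\delta_E\|u\|<1$ for all $u\in E$. Let $Q_E$ be given by Step 3 for $(E,\delta_E)$. Let $B_E\subseteq U_{\delta_E}$ be the union of the balls $B(y,\rho)$ of its constituent means. We claim that

$$\sup_{x\in B_E}|f_t(x)-f_t(z)|\to0\qquad\text{for almost every }t.\tag{3.6}$$

In case (a) the supremum is at most $\delta_E/\mu(\{t\})$, so (3.6) holds.

In case (b), let $P_E$ be the set of points $y-(\rho/\delta_E)u$, where $B(y,\rho)$ is one of these balls and $u\in E$. By (P2), $P_E\subseteq U_{\delta_E}$. Also $|P_E|\le|E|(|E|+1)$. Hence

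$$\sum_E\sum_{p\in P_E}\|\Phi(p)-\Phi(z)\|_1<\infty ,$$

and so $\max_{p\in P_E}|f_t(p)-f_t(z)|\to0$ for almost every $t$.

Fix such a $t$ at which Assumption 3.1(iii) holds. The nonempty open set $\{u:f_t^+(z;u)<\infty\}$ contains some $u\in G$. Once $u\in E$, every $x\in B_E$ can be written as
$$x=p+\tau w,\qquad p\in P_E,\quad \tau=\rho/\delta_E<\delta_E,\quad \|w-u\|<\delta_E.$$
For large $E$ it follows that $f_t(x)\le f_t(p)+c_t\delta_E$, with $c_t\geq0$ depending only on $t$. Together with lower semicontinuity at $z$, this proves (3.6).

From (3.6) and (P1) we obtain, for almost every $t$,

$$\limsup_EQ_E(u)(t)\le f_t^+(z;u)\qquad\text{for all }u\in G.\tag{3.7}$$

**Step 5: The limit operator.** Properties (P3) and (3.3) pass to convex combinations. By (P3), the map $u\mapsto(Q_E(u))_E$ is additive on $G$ modulo nets that tend to $0$ in $L^1$. It is therefore $\mathbb Q$-linear modulo such nets.

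Let $w\in G\cap B(v_0,r_0)$ and $w'=2v_0-w$. By (3.3) and (3.5),

$$\varepsilon\big(\|Q_E(w)\|_1+\|Q_E(w')\|_1\big)\le2L_0-2\int Q_E(v_0)+o(1)\le2L_0-2\langle\zeta,v_0\rangle+o(1).$$

Translation and rational scaling now give a constant $c$ with $\limsup_E\|Q_E(u)\|_1\le c\|u\|$ for all $u\in G$.

Fix an ultrafilter that contains all tails of the index set. Let $Ju$ be the weak\* limit of $Q_E(u)$ in $(L^\infty)^*$ along it. Then $J$ extends to a bounded linear operator $X\to(L^\infty)^*$. By (3.5) and the density of $G\cap C$ in $\overline C$,

$$\langle\zeta,v\rangle\le\langle Jv,1\rangle\qquad\text{for all }v\in\operatorname{Dom}F^{\uparrow}(z;\cdot).\tag{3.8}$$

For every weight $\theta$, (P1) and (3.1) give $\langle Ju,\theta\rangle\le F_\theta^+(z;u)$ on $G$. By Proposition 2.1,

$$\langle Jv,\theta\rangle\le F_\theta^{\uparrow}(z;v)\qquad\text{for all }v\in X.\tag{3.9}$$

In particular $\partial^{\uparrow}F_\theta(z)\ne\emptyset$. Using (M1), write $J=J_a+J_s$, where $J_a:X\to L^1$ is bounded and linear and each $J_sv$ is singular.

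**Step 6: The absolutely continuous part.** We claim that for each $u\in G$,

$$(J_au)(t)\le\limsup_EQ_E(u)(t)\quad\text{almost everywhere.}\tag{3.10}$$

In case (a), test $Ju$ against $1_{\{t\}}$, on which singular functionals vanish.

In case (b), fix an index $E_0$ and a rational number $\alpha$. The set $D$ on which $Q_E(u)\le\alpha$ for all $E\supseteq E_0$ is measurable. If $A$ carries $J_su$ and $D'\subseteq D\setminus A$ is measurable, then
$$\int_{D'}J_au=\langle Ju,1_{D'}\rangle\le\alpha\,\mu(D').$$
Since $\mu(A)$ can be arbitrarily small, $J_au\le\alpha$ almost everywhere on $D$. There are countably many pairs $(E_0,\alpha)$, so (3.10) follows.

Choose representatives of the functions $J_au$, $u\in G$. Either $G$ is countable or $T$ has no nonempty null set. So by (3.7) and (3.10), for $t$ outside a single null set, $u\mapsto(J_au)(t)$ is $\mathbb Q$-linear on $G$ and bounded above by $f_t^+(z;\cdot)$.

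Proposition 2.1 extends this map to some $\zeta_t\in\partial^{\uparrow}f_t(z)$. Put $\zeta_t=0$ on the null set. Approximating $v\in X$ by a sequence in $G$ shows that $\langle\zeta_t,v\rangle=(J_av)(t)$ almost everywhere. Thus $\zeta^a:v\mapsto\int J_av$ belongs to $\int_T\partial^{\uparrow}f_t(z)\,d\mu(t)$.

**Step 7: The remainder.** We show that $\zeta-\zeta^a\in S$. Let $\kappa(v)<\infty$. Small constant weights show that $F^{\uparrow}(z;v)<\infty$, so (3.8) applies.

Choose sets $A_n$ that carry $J_sv$ and satisfy $\mu(A_n)\to0$. Put $\theta_n=\max\{1_{A_n},1/n\}$. By (3.8) and (3.9),

$$\langle\zeta-\zeta^a,v\rangle\le\langle J_sv,1\rangle=\langle J_sv,\theta_n\rangle\le F_{\theta_n}^{\uparrow}(z;v)-\int\theta_nJ_av .$$

The last integral tends to $0$, and $\int\theta_n\to0$. Hence $\langle\zeta-\zeta^a,v\rangle\le\kappa(v)$. This proves (3.2) for $\theta=1$.

For a weight $\theta\le1$, apply this case to the integrand $\theta(t)f_t$. Its concentration function is at most $\kappa$, because $\theta\,\Theta_\eta\subseteq\Theta_\eta$.

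Finally, under the additional hypotheses, let $S'$ be a weak\* closed convex set that can replace $S$ in (3.2). Let $\sigma$ be its support function. If $f_t^{\uparrow}(z;v)\le k(t)$ with $k\in L^1$, then (R1) gives $F_\theta^{\uparrow}(z;v)\le\int\theta k+\sigma(v)$ for all weights $\theta\le1$. Hence $\kappa\le\sigma$, and so $S\subseteq S'$. Q.E.D.

The singular set can be estimated directly from the integrand. Put

$$\gamma(v)=\lim_{M\to\infty}\ \limsup_{x\to_Fz,\ \lambda\downarrow0,\ w\to v}\int\big(q(x,\lambda,w)-M\big)_+ .$$

**Corollary 3.2.** *Let Assumption 3.1 hold, and let $\gamma(v_0)<\infty$ for one $v_0$. Then $(*)$ holds and $\kappa\le\gamma$. In particular, if the set $D$ of directions satisfying (1.3) is nonempty, then*

$$\partial^{\uparrow}F(z)\subseteq\int_T\partial^{\uparrow}f_t(z)\,d\mu(t)+D^\circ .$$

*Proof.* For weights $\theta\le1$ and $M>0$ we have $\int\theta q\le M\int\theta+\int(q-M)_+$. This gives $\kappa\le\gamma$ and, by scaling, Assumption 3.2. Moreover, $\gamma=0$ on $D$. Q.E.D.

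**Remark 3.3.** In [5, Section 4], the Fréchet subgradients of $f_t$ on a fixed ball about $z$ are assumed to lie in $K(t)\mathbb B+C(t)$. Here $K\in L^1$, $\mathbb B$ is the dual unit ball, and the sets $C(t)$ lie in one cone $\{\xi:\|\xi\|\le\langle\xi,e\rangle\}$.

These subgradients satisfy $\langle\xi,w\rangle\le K(t)\|w\|$ when $\|w+e\|<1$. The mean value inequality in Asplund spaces [11, Section 3.2.2] then gives (1.3) with $v=-e$. So that setting falls under the last assertion of Corollary 3.2, which needs no Asplund property.

**Example 3.1.** Let $T=(0,1)$ with Lebesgue measure, $X=\mathbb R$, $z=0$, and $f_t=1_{(t,\infty)}$. Then $\partial^{\uparrow}f_t(0)=\{0\}$ for all $t$. Near $0$, the function $F_\theta(x)=\int_0^{x_+}\theta(t)\,dt$ is Lipschitz.

For $\theta\le1$ we have $F_\theta^{\uparrow}(0;v)\le v_+$, with equality when $\theta=1$ near $0$. Hence $S=[0,1]=\partial^{\uparrow}F(0)$. So (1.2) fails, while $(*)$ is an equality. No cone in place of $S$ would give equality.

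**Example 3.2.** The direction in Assumption 3.2 cannot be allowed to depend on $\theta$. Take $T=\{1,2\}$ with counting measure, $f_1(x)=x^{1/3}$ and $f_2=-f_1$. Every $F_\theta$ is monotone, and hence directionally Lipschitzian at $0$. Yet $\partial^{\uparrow}F(0)=\{0\}$ and $\partial^{\uparrow}f_1(0)=\emptyset$.

## 4. Integral Functionals without Concentration

Consider the convex cone

$$V=\{v\in X:\text{there is }k\in L^1\text{ with }f_t^{\uparrow}(z;v)\le k(t)\text{ almost everywhere}\}.$$

It is the cone denoted by $\operatorname{Dom}g$ in [2].

**Assumption 4.1.** Assumption 3.1 holds and $\operatorname{Int}V\ne\emptyset$.

Under this assumption, each $v\in\operatorname{Int}V$ satisfies, for almost every $t$,

$$v\in\operatorname{Int}\operatorname{Dom}f_t^{\uparrow}(z;\cdot)\quad\text{and}\quad f_t^+(z;v)=f_t^{\uparrow}(z;v).\tag{4.1}$$

In case (a) this follows at once from (R2). In case (b), almost all the domains contain a fixed countable dense subset of a ball about $v$. They are convex and have interior points, so they contain the whole open ball, and (R2) applies again.

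**Definition 4.1.** The integrand satisfies ***condition (U)*** at $v$ if, whenever $x_n\to_Fz$, $\lambda_n\downarrow0$ and $w_n\to v$, the quotients $q_n=q(x_n,\lambda_n,w_n)$ are eventually integrable and the sequence

$$\frac{(q_n)_+}{1+\|q_n\|_1}$$

is uniformly integrable.

**Proposition 4.1.** *Let Assumption 3.1 hold, and let $v\in X$ and $k\in L^1$.*

(a) *If (U) holds at $v$ and $f_t^+(z;v)\le k(t)$ almost everywhere, then $F_\theta^+(z;v)\le\int\theta k$ for every weight $\theta$.*

(b) *If $F_\theta^+(z;v)\le\int\theta k$ for every weight $\theta$, then (U) holds at $v$.*

*Proof.* (a) Choose $q_n$ as in Definition 4.1 with $\int\theta q_n\to F_\theta^+(z;v)$. By (3.1) we may pass to a subsequence along which $f_t(x_n)\to f_t(z)$ almost everywhere. Then $\limsup q_n\le k$ almost everywhere.

If $(q_n)$ is bounded in $L^1$, then $(q_n-k)_+\to0$ in $L^1$ by (U) and (M3). This gives the assertion.

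Otherwise we may assume $\|q_n\|_1\to\infty$. Then (U) and (M3) give $\|(q_n)_+\|_1=o(\|q_n\|_1)$. Since $\theta$ is a weight, $\int\theta q_n\to-\infty$.

(b) We may assume $k\ge0$. Let $q_n$ be as in Definition 4.1. The case $\theta=1$ shows that $q_n$ is eventually integrable. Put $p_n=q_n/(1+\|q_n\|_1)$. Then $\limsup\int\theta p_n\le\int\theta k$ for every weight. Since $\|p_n\|_1\le1$, we may take $\theta=1_A+s$ and let $s\downarrow0$ to get

$$\limsup_n\int_Ap_n\le\int_Ak\qquad(A\in\Sigma).\tag{4.2}$$

Suppose that $((p_n)_+)$ is not uniformly integrable. Along a subsequence, $\int_{B_n}(p_n)_+\ge c>0$ for some sets with $\mu(B_n)\to0$. Pass to a further subsequence, with disjoint sets $A_n$ as in (M2). Then $\liminf\int_{A_n}(p_n)_+\ge c$.

Put $D_N=\bigcup_{n\ge N}(A_n\cap\{p_n>0\})$, so that $\mu(D_N)\to0$. For $n\ge N$,
$$\int_{D_N}p_n=\int_{A_n}(p_n)_++\int_{D_N\setminus A_n}p_n .$$
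By (4.2),
$$c\le\int_{D_N}k+\sup_n\int_{D_N\setminus A_n}|p_n| .$$
The right side tends to $0$ as $N\to\infty$, a contradiction. Q.E.D.

**Theorem 4.1.** *Let Assumption 4.1 hold, and consider the following statements.*

(A) *Condition (U) holds at every $v\in\operatorname{Int}V$.*

(B) *Assumption 3.2 holds and, for every weight $\theta$,*

$$\partial^{\uparrow}F_\theta(z)\subseteq\int_T\theta(t)\,\partial^{\uparrow}f_t(z)\,d\mu(t)+V^\circ .\tag{4.3}$$

*Then (A) implies (B). If $\partial^{\uparrow}F(z)\neq\emptyset$, then (A) and (B) are equivalent. The right side of (4.3) is unchanged when $V^\circ$ is deleted, provided that*

$$V^\circ=\{0\},\quad\text{or}\quad\operatorname{Dom}f_t^{\uparrow}(z;\cdot)\subseteq\overline V\ \text{ for all }t\text{ in a set of positive measure.}\tag{4.4}$$

*Proof.* Assume (A), and let $v\in\operatorname{Int}V$ have the majorant $k$. By (4.1) and Proposition 4.1(a), $F_\theta^+(z;v)\le\int\theta k$ for all weights. So Assumption 3.2 holds with $v_0=v$, and $\kappa(v)\le0$. Since $\operatorname{Int}V$ is dense in $V$, we get $S\subseteq V^\circ$. Theorem 3.1 gives (4.3) for $\theta\le1$, and scaling gives it for all weights.

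Now assume (B) and $\partial^{\uparrow}F(z)\ne\emptyset$. By Theorem 3.1, every $\partial^{\uparrow}F_\theta(z)$ is nonempty. For $v\in V$ with majorant $k$, (R1) and (4.3) give $F_\theta^{\uparrow}(z;v)\le\int\theta k$. In particular $V\subseteq\operatorname{Dom}F_\theta^{\uparrow}(z;\cdot)$. By (R2), $F_\theta^+(z;v)\le\int\theta k$ whenever $v\in\operatorname{Int}V$. Proposition 4.1(b) yields (A).

For the last assertion, suppose that the second alternative in (4.4) holds on a set $A$, and let $\xi\in V^\circ$. If $\zeta_t$ is a selection of $\partial^{\uparrow}f_t(z)$, then so is $\zeta_t+1_A(t)\,\xi/\int_A\theta$. This change adds $\xi$ to the weighted integral. Q.E.D.

**Theorem 4.2.** *Let Assumption 4.1 and statement (A) hold, and let almost every $f_t$ be regular at $z$. Fix one $u\in\operatorname{Int}V$. The following are equivalent.*

(i) *For every sequence $\lambda_n\downarrow0$, the functions $q(z,\lambda_n,u)_-$ are uniformly integrable.*

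(ii) *For every weight $\theta$, the functional $F_\theta$ is regular at $z$, and the two sides of (4.3) are equal and nonempty.*

*Proof.* Assume (i). The hypotheses are unchanged when $f_t$ is replaced by $\theta(t)f_t$, so we may take $\theta=1$.

Let $dF(z;v)<\infty$. Choose $\lambda_n\downarrow0$ and $w_n\to v$ such that $q_n=q(z,\lambda_n,w_n)$ satisfies $\int q_n\to dF(z;v)$. By (3.1), $x_n=z+\lambda_nw_n\to_Fz$. Take $R>0$ with $v'=Ru-v\in\operatorname{Int}V$, and write

$$q_n=a_n-b_n,\qquad a_n=R\,q(z,R\lambda_n,u),\qquad b_n=q(x_n,\lambda_n,Ru-w_n).$$

By (i), the functions $(a_n)_-$ are uniformly integrable, so $\int b_n$ is bounded below. Assumption 3.2 holds with $v_0=v'$, so (3.3) shows that $(b_n)$ is bounded in $L^1$. By (U), the functions $(b_n)_+$ are uniformly integrable. Hence so are the functions $(q_n)_-$. It follows that $dF(z;v)$ is finite and that $(q_n)$ is bounded in $L^1$.

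Regularity gives $f_t^{\uparrow}(z;v)\le\liminf q_n(t)$ almost everywhere. By Fatou's lemma $\liminf(q_n)_+$ is integrable, so $v\in V$. For any selection $\zeta_t$ as in Remark 3.2, (M3) gives $(\langle\zeta_t,v\rangle-q_n)_+\to0$ in $L^1$. Therefore $\int\langle\zeta_t,v\rangle\le dF(z;v)$.

Thus every element of the right side of (4.3) is bounded above by $dF(z;\cdot)$, and so belongs to $\partial^{\uparrow}F(z)$. With Theorem 4.1, this proves equality.

The case $v=0$ gives $F^{\uparrow}(z;0)\ge dF(z;0)>-\infty$. By (R1), $\partial^{\uparrow}F(z)$ is nonempty, and its support function $F^{\uparrow}(z;\cdot)$ is at most $dF(z;\cdot)$. So $F$ is regular at $z$.

Conversely, assume (ii). Assumption 3.2 holds with $v_0=u$. So for every weight, the numbers $dF_\theta(z;u)$, $F_\theta^{\uparrow}(z;u)$ and $F_\theta^+(z;u)$ coincide and are finite. Hence $\int\theta\,q(z,\lambda_n,u)$ converges. Every element of $L^\infty$ is a difference of two weights, so $(q(z,\lambda_n,u))$ is weakly Cauchy in $L^1$. Now (M3) gives (i). Q.E.D.

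**Remark 4.1.** These results contain [2, Theorem 3.1], when its hypotheses are read up to null sets, as in its proof, and $F>-\infty$ near $z$.

- Continuity at $z$, inequality (1.3) and Remark 3.1 give Assumption 3.1.
- A direction satisfying (1.3) lies in $\operatorname{Int}V$.
- By (4.1), the hypothesis of [2] gives (1.3), and hence (U), at every point of $\operatorname{Int}V$.
- The normal cone assumption of [2] implies (4.4).
- The integrable lower bound that [2] imposes in all directions for the regular case implies (i) of Theorem 4.2.

**Example 4.1.** Let $T=(-1,1)$ with Lebesgue measure, $X=\mathbb R$, $z=0$, and

$$f_t(x)=\sqrt{x_+}+\sqrt{|x-t|}.$$

For $t\neq0$, put $c(t)=-\operatorname{sgn}(t)/(2\sqrt{|t|})$. Then $f_t$ is regular and directionally Lipschitzian at $0$. We have $f_t^{\uparrow}(0;v)=c(t)v$ for $v\le0$, and $f_t^{\uparrow}(0;v)=\infty$ for $v>0$. Hence $V=(-\infty,0]$, and (4.4) holds.

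For $w<0$, the difference quotient of the first summand is nonpositive, and it vanishes when $x=0$. That of the second summand is bounded in absolute value by
$$\frac{|w|}2\int_0^1|x+s\lambda w-t|^{-1/2}\,ds .$$
By Minkowski's inequality, this is bounded in $L^{3/2}(T)$ for bounded $w$. So (A) and (i) hold. Theorems 4.1 and 4.2 show that $F$ is regular at $0$ and that

$$\partial^{\uparrow}F(0)=\int_{-1}^1\partial^{\uparrow}f_t(0)\,dt=\int_{-1}^1[c(t),\infty)\,dt=[0,\infty).$$

However, (1.3) fails in every direction. For $t<0$, $w\ne0$ and small $\lambda$, we have $\Delta f_t(t,\lambda,w)=\sqrt{|w|/\lambda}$, which is unbounded. Neither [2] nor the condition of [5] described in Remark 3.3 covers this integrand.
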